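# A SHARP PARAMETRIZATION THEOREM FOR FRÉCHET SURFACES, WITH APPLICATIONS TO RANDOM SURFACES AND THEIR CENTROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fréchet surface is a continuous map of a compact connected surface $M$ into a metric space, taken up to uniform limits of reparametrizations. Let $N(\varepsilon)$ be the least number of connected sets that cover $M$ and have images of diameter at most $\varepsilon$. We prove that, whenever $\sum_k\delta_kN(2^{-k})\le1$, the surface has a representation that sends points at distance at most $\delta_k$ to points at distance at most $C2^{-k}$, where $C$ depends only on $M$. No assumption of finite area, injectivity or doubling is made. Hence a Hölder representation exists if and only if $N$ grows at most polynomially, and $N(\varepsilon)=O(\varepsilon^{-q})$ gives every exponent below $1/q$, as it does for curves. For $q>1$ the summability condition cannot be weakened on this class of surfaces. For maps of the three-dimensional cube no such theorem holds. We deduce an intrinsic compactness criterion and, for Polish targets, a Borel representation of random surfaces by random fields. For surfaces in $\mathbb R^n$ we also obtain a tightness criterion and consistent estimation of centroids under a roughness constraint.

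## 1. Introduction

Boundaries of organs, cortical sheets and interfaces between materials are observed as surfaces. Like contours, they come without a preferred parametrization and may be very rough. For curves, Biscay and Mora (2001) based a statistical framework on the distance of Fréchet. Its concrete tool is the natural, or arc length, representation, which turns rectifiable curves into regular functions and supplies compact classes over which centroids can be estimated. Fréchet (1924) defined the same distance for surfaces. Biscay and Mora mention this in their Remark 3.1.5 but do not pursue it.

The difficulty is to find a substitute for arc length. The available results fall into three groups.

1) For curves, rectifiability can be dispensed with. Morse (1936) parametrized every curve by a weighted sum over scales. Aizenman and Burchard (1999, Theorem 2.3 and Lemma 2.4) proved that a curve which can be cut into $O(\varepsilon^{-q})$ arcs of diameter $\varepsilon$ has Hölder parametrizations of every order below $1/q$. They made this the basis of a tightness theory for random curves. These arguments use the order of the interval.

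2) For metric surfaces there are conformal methods (Bonk and Kleiner, 2002; Lytchak and Wenger, 2020; Ntalampekos and Romney, 2022). They require finite area, or else conditions such as doubling and linear local connectivity. They are also poorly suited to moduli of continuity in general, because a conformal map compresses a thin finger exponentially.

3) Sets can be covered by Hölder curves or surfaces under conditions on their covering numbers (Badger and Vellis, 2019; Balogh and Züst, 2020; Banakh *et al.*, 2023). These results concern the image only. They do not reparametrize a given map.

A substitute for arc length on surfaces should meet the following requirements:

i) It applies to *every* continuous surface, of any topological type and in any metric space.

ii) It bounds the modulus of continuity by a quantity that does not depend on the parametrization.

iii) The bound cannot be improved in terms of that quantity.

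We show that the number $N(\varepsilon)$ of *connected* patches of size $\varepsilon$ needed to cover the surface is such a quantity. The main result, Theorem 3.2.1, gives surfaces the same bound that curves have, and Theorem 3.3.1 shows that it is sharp for power growth of $N$. We know of no earlier result of this kind for arbitrary continuous surfaces. The representation obtained is a uniform limit of reparametrizations, as is appropriate for Fréchet classes. We do not claim that it is a reparametrization by a single homeomorphism.

A direct approach would draw the patches of one scale inside those of the preceding scale, losing resolution at each step. We treat all scales at once. The surface is cut along a graph so that it unfolds into a tree of triangles adapted to every scale. One coordinate then runs around this tree and the other runs along its branches. Each coordinate is a one-dimensional object, to which the method of group 1 applies.

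Several ingredients are borrowed. The contour between a tree and its dual goes back to Mullin (1967). Drawings of planar graphs on grids of linear side are classical (Tamassia and Tollis, 1986). The picture of a sphere as a rectangle collapsed onto two trees appears in Duplantier *et al.* (2021). To turn overlapping patches into disjoint ones we adapt the layering argument of Klein *et al.* (1993); see Lee (2017) and Davies (2025) for related and, in the planar case, much stronger results on intersection graphs.

Section 2 fixes notation. Section 3 contains the parametrization theorem, its sharpness and the compactness criterion. Sections 4 and 5 treat random surfaces and centroids. The proofs are collected in Section 6.

## 2. Preliminary notations

$M$ is a compact connected surface, orientable or not, with or without boundary. It carries a fixed Riemannian or polyhedral length metric $\rho$. The sphere and the square are the main examples.

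$(E,d)$ is an arbitrary metric space unless otherwise stated. $C(M,E)$ is the space of continuous maps of $M$ into $E$, with the supremum metric, also written $d$.

The modulus of continuity of $x\in C(M,E)$ is
$$\omega_x(\delta)=\sup\{d(x(a),x(b)):\rho(a,b)\le\delta\}.$$
Since $M$ is a length space, $\omega_x$ is subadditive, and $\omega_x(\delta)$ is jointly continuous in $(x,\delta)$.

When $x$ is fixed, the *size* of $U\subset M$ is $|U|=\operatorname{diam}x(U)$. A connected set covered by $n$ closed sets of size at most $\sigma$ has size at most $n\sigma$.

A *continuum* is a nonempty compact connected set. A continuous surjection is *monotone* if the preimage of each point is connected.

## 3. Sample spaces of Fréchet surfaces

### 3.1. Fréchet surfaces and their covering numbers

DEFINITION 3.1.1 (Fréchet, 1924). For $x,y\in C(M,E)$ let
$$d_F(x,y)=\inf\{d(x,y\circ h):h\text{ a homeomorphism of }M\}.$$
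The class $[x]=\{y:d_F(x,y)=0\}$ is a *Fréchet surface*, and its members are its *representations*. The metric space of these classes is $(\mathcal S(E),d_F)$.

Thus $[x]$ is the uniform closure of the set of maps $x\circ h$. All its members have the same image.

DEFINITION 3.1.2. For $\varepsilon>0$, the *covering number* $N_x(\varepsilon)$ is the least number of continua of size at most $\varepsilon$ that cover $M$.

LEMMA 3.1.1.

*a) If $E$ is Polish, so is $\mathcal S(E)$.*

*b) $N_x(\varepsilon)$ depends only on $s=[x]$, and $s\mapsto N_s(\varepsilon)$ is lower semicontinuous.*

*c) If $d_F(x,y)<\eta$, then $N_y(\varepsilon+2\eta)\le N_x(\varepsilon)$.*

*d) If $0<\delta\le1$ and $\omega_x(\delta)\le\varepsilon$, then $N_x(\varepsilon)\le C\delta^{-2}$, where $C$ depends only on $M$.*

### 3.2. The parametrization theorem

THEOREM 3.2.1. *There is a constant $C_M\ge1$, depending only on $(M,\rho)$, with the following property. Let $E$ be any metric space, let $s\in\mathcal S(E)$, and let $\delta_k\ge0$, $k\in\mathbb Z$, satisfy*
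$$\sum_{k}\delta_k\,N_s(2^{-k})\le1.$$
*Then $s$ has a representation $y$ such that*
$$\omega_y(\delta_k)\le C_M\,2^{-k}\qquad\text{for all }k\in\mathbb Z.$$

For $p>0$, and with $\operatorname{diam}s$ denoting the diameter of the image, put
$$V_p(s)=\sum_{k:\ 2^{-k}<\operatorname{diam}s}2^{-kp}N_s(2^{-k}),\qquad \dim s=\limsup_{\varepsilon\to0}\frac{\log N_s(\varepsilon)}{\log(1/\varepsilon)}.$$
Let $\alpha(s)$ be the supremum of the Hölder exponents of the representations of $s$, with $\alpha(s)=0$ if none is Hölder.

COROLLARY 3.2.1.

*a) If $V_p(s)<\infty$, then $s$ has a representation $y$ with*
$$d(y(a),y(b))\le2C_M\big(V_p(s)\,\rho(a,b)\big)^{1/p}\qquad\text{for all }a,b\in M.$$

*b) For every nonconstant $s$,*
$$\frac1{\dim s}\le\alpha(s)\le\frac2{\dim s}.$$
*In particular, $s$ has a Hölder representation if and only if $\dim s<\infty$.*

EXAMPLE 3.2.1. Let $E$ be a length space homeomorphic to $M$, of upper box dimension $q<\infty$. Its closed balls are continua, so a homeomorphism $x:M\to E$ has $\dim[x]=q$. For every $\gamma<1/q$ there is therefore a $\gamma$-Hölder map of $M$ onto $E$ that is a uniform limit of homeomorphisms.

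REMARK 3.2.1. If $M$ is oriented, Theorem 3.2.1 also holds when only orientation-preserving homeomorphisms are allowed. Indeed, along a subsequence the homeomorphisms that produce $y$ all preserve or all reverse orientation. In the second case, compose $y$ with a fixed bi-Lipschitz map of $M$ that reverses orientation.

### 3.3. Sharpness

A count of area might suggest that $N$ patches can always be drawn at resolution $N^{-1/2}$. Nested annuli prevent this, and they show that the condition of Theorem 3.2.1 is the right one.

THEOREM 3.3.1. *Let $q>1$ and $\delta_k\ge0$, $k\ge1$. The following are equivalent:*

*a) $\sum_k\delta_k2^{kq}<\infty$.*

*b) Every Fréchet surface, in any metric space, with $N_s(\varepsilon)=O(\varepsilon^{-q})$ as $\varepsilon\to0$ has a representation $y$ with $\omega_y(\delta_k)=O(2^{-k})$.*

*The equivalence remains true if b) is restricted to $E=\mathbb R$. For $q\ge2$ it remains true if b) is restricted to the graphs $a\mapsto(a,u(a))\in M\times\mathbb R$ of continuous functions $u$.*

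REMARK 3.3.1. Both bounds of Corollary 3.2.1 b) are attained. The surface constructed in the proof of Theorem 3.3.1 has no $1/q$-Hölder representation, so it has $\dim s=q$ and $\alpha(s)=1/q$. When $M$ is a square and $q\ge2$, it can be taken to be an embedded surface in $\mathbb R^3$. The identity map into $(M,\rho^{2/q})$, $q\ge2$, has $\dim s=q$ and $\alpha(s)=2/q$. Thus the theorem is sharp over classes of surfaces, although $\dim s$ does not determine $\alpha(s)$.

The definitions make sense with a cube in place of $M$, but the theorem does not extend.

THEOREM 3.3.2. *For every sequence $\delta_k>0$, $k\ge1$, there is a continuous $x:[0,1]^3\to\mathbb R$ with $N_x(\varepsilon)\le1+2/\varepsilon$ such that no $y\in[x]$ satisfies $\omega_y(\delta_k)=O(2^{-k})$.*

### 3.4. Compact sets of surfaces

THEOREM 3.4.1. *A set $\mathcal A\subset\mathcal S(E)$ is relatively compact if and only if*

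*i) the images of its members lie in one compact subset of $E$, and*

*ii) $\sup_{s\in\mathcal A}N_s(\varepsilon)<\infty$ for every $\varepsilon>0$.*

## 4. Random Fréchet surfaces

In this section $E$ is Polish. A *random surface* is a Borel random element of $\mathcal S(E)$. Every continuous random field $X$ on $M$ generates the random surface $[X]$. Conversely, a single Borel map represents all random surfaces by random fields of controlled regularity.

THEOREM 4.1. *There is a Borel map $\varphi:\mathcal S(E)\to C(M,E)$ such that, for all $s$ and all $k\in\mathbb Z$,*
$$\varphi(s)\in s,\qquad \omega_{\varphi(s)}\Big(\frac1{4(1+k^2)N_s(2^{-k})}\Big)\le C_M2^{-k}.$$
*It maps relatively compact sets to relatively compact sets.*

COROLLARY 4.1.

*a) Suppose that a random surface $S$ satisfies $\mathbb E\,N_S(\varepsilon)\le B\varepsilon^{-q}$ for $0<\varepsilon\le1$, and let $p>q>0$. Then there is a random variable $\Xi$ with $\mathbb E\,\Xi\le c(p,q)B$ such that*
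$$\omega_{\varphi(S)}(\delta)\le2C_M(\Xi\delta)^{1/p}\qquad\text{for }\delta\le1/\Xi.$$
*In particular, $\varphi(S)$ is almost surely Hölder of every order below $1/q$.*

*b) Let $E=\mathbb R^n$. A family $(S_i)$ of random surfaces is tight if and only if the variables $\max_{a}\|\varphi(S_i)(a)\|$ form a tight family and, for each $\varepsilon>0$, so do the variables $N_{S_i}(\varepsilon)$. In that case $(\varphi(S_i))$ is tight in $C(M,\mathbb R^n)$.*

The maximum in b) is the largest norm of a point of the image, so both conditions are intrinsic.

## 5. Centroids of random surfaces

Biscay and Mora (2001, Example 6.1.2) seek centroids among curves of bounded length. For surfaces, $V_p$ can take the place of length.

Let $E=\mathbb R^n$, $p>0$, $\beta\ge0$ and $\mathcal Z=\{z\in\mathcal S(E):V_p(z)\le\beta\}$. Let $r\ge1$, and let $P$ be a probability measure on $\mathcal S(E)$ with $\int d_F(s,z)^rP(ds)<\infty$ for some $z$. Let $P_l$ be the empirical measure of the first $l$ terms of an i.i.d. sample from $P$.

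DEFINITION 5.1. The set $Q$ of *centroids* in $\mathcal Z$ consists of the minimizers over $\mathcal Z$ of
$$F(z)=\Big(\int d_F(s,z)^rP(ds)\Big)^{1/r}.$$
The function $F_l$ and the set $Q_l$ of *sample centroids* are defined in the same way from $P_l$.

THEOREM 5.1. *Closed bounded subsets of $\mathcal Z$ are compact. The sets $Q$ and $Q_l$ are nonempty and compact, and $\sup_{z\in Q_l}d_F(z,Q)\to0$ almost surely.*

REMARK 5.1. The constraint applies only to the centroid, and the data may be arbitrarily rough. By Lemma 3.1.1 d), if $p>2$ then every Lipschitz surface belongs to $\mathcal Z$ for large $\beta$.

## 6. Proofs

Throughout, $C$ denotes constants that depend only on $(M,\rho)$.

PROOF OF LEMMA 3.1.1.

a) $\mathcal S(E)$ is a continuous image of the separable space $C(M,E)$. Given a sequence of surfaces with consecutive distances less than $2^{-k}$, choose representations successively with consecutive uniform distances less than $2^{-k}$. They converge, so $\mathcal S(E)$ is complete.

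b) Let $d_F(x_i,x)\to0$. After reparametrizing, which does not change $N_{x_i}$, we may assume that $x_i\to x$ uniformly. Suppose $N_{x_i}(\varepsilon)=n$ along a subsequence. Along a further subsequence the $n$ covering continua converge in the Hausdorff metric. The limits are continua, they cover $M$, and their $x$-images have diameter at most $\varepsilon$. Hence $N_x(\varepsilon)\le\liminf N_{x_i}(\varepsilon)$. Constant sequences show that $N_x$ depends only on $[x]$.

c) Choose $h$ with $d(x,y\circ h)<\eta$, and take the $h$-images of a cover for $x$.

d) Cover $M$ by $C\delta^{-2}$ closed balls of radius $\delta/2$. □

For the next three lemmas, fix $x\in C(M,E)$. Given a triangulation of $M$, let $G$ be its dual graph. The vertices of $G$ are the closed triangles, and two are adjacent if they share an edge. A set of triangles is *connected* if it is connected in $G$, and its size is the size of its union.

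By Euler's formula there is an integer $m=m(M)$ such that the complete bipartite graph $K_{3,m}$ does not embed in $M$. Since $G$ embeds in $M$, it has no $K_{3,m}$ minor.

Suppose the members of a family of connected sets of triangles are coloured. Consider the equivalence relation generated by having the same colour and sharing a triangle. The union of an equivalence class is called a *cluster*. Clusters are connected, and distinct clusters of one colour are disjoint.

LEMMA 6.1. *Suppose that each triangle, and each pair of adjacent triangles, has size at most $\sigma$. Then any family of connected sets of size at most $\sigma$ can be coloured with eight colours so that every cluster has size at most $72m\sigma$.*

PROOF. Call a connected set *small* if its size is at most $\sigma$. Fix an ordering of the triangles. For a connected set $F$ and $\Delta\in F$, let $u_F(\Delta)\ge1$ be the least length of a chain of small subsets of $F$ in which the first set contains the first triangle of $F$, the last contains $\Delta$, and consecutive sets share a triangle. The following facts are immediate, for integers $c\ge1$.

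(A) $u_F$ varies by at most 1 on each small subset of $F$.

(B) $\{u_F\le c\}$ is connected and has size at most $2c\sigma$.

(C) If $u_F(\Delta)>c$, then $\Delta$ is joined to $\{u_F\le c\}$ by a walk in $F$ made of at most $u_F(\Delta)-c$ small walks.

Let $(w_1,w_2,w_3)=(1,3,9)$, and let $U$ be a member of the family. Start with $F_1=G$. For $i=1,2,3$ put
$$u_i=u_{F_i},\qquad k_i=\big\lfloor\min_Uu_i/w_i\big\rfloor,\qquad B_i=\{\Delta\in F_i:u_i(\Delta)\le(k_i-1)w_i\},$$
and let $F_{i+1}$ be the component of $F_i\setminus B_i$ that contains $U$. Colour $U$ by the parities of $k_1,k_2,k_3$.

Suppose two members have the same colour and share a triangle. If they have the same $F_i$, their values of $k_i$ differ by at most 1, by (A), and so are equal. They then have the same $B_i$ and $F_{i+1}$. Hence all members of a cluster $W$ have the same data, $W\subset F_4$, and
$$k_iw_i\le u_i\le(k_i+1)w_i\quad\text{on }W.$$

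If some $k_i\le1$, then $|W|\le36\sigma$ by (B). Otherwise $B_1,B_2,B_3$ are nonempty and connected, and they are disjoint from each other and from $F_4$.

Let $\Delta\in W$. By (C), there is a walk in $F_i$ from $\Delta$ to $B_i$ made of at most $2w_i$ small walks. Let $\gamma_i$ be its part before it first enters $B_i$. Then $\gamma_i\subset F_{i+1}$. If $i<l\le3$ and $\gamma_i\subset F_l$, then (A) gives
$$u_l\ge k_lw_l-2w_i>(k_l-1)w_l\quad\text{on }\gamma_i,$$
so $\gamma_i\subset F_{l+1}$. Therefore $Y(\Delta)=\gamma_1\cup\gamma_2\cup\gamma_3$ is a connected subset of $F_4$, adjacent to each $B_i$. Moreover $|\Delta\cup\Delta'|\le18\sigma$ for all $\Delta'\in Y(\Delta)$.

Suppose $W$ contained $m$ triangles whose pairwise unions have size greater than $36\sigma$. Their sets $Y(\Delta)$ would be disjoint, and together with $B_1,B_2,B_3$ they would form a $K_{3,m}$ minor. So a maximal family of such triangles has fewer than $m$ members. It follows that the union of $W$ is covered by fewer than $m$ closed sets of size at most $72\sigma$. Since it is connected, $|W|\le72m\sigma$. □

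Fix a power of two $A=2^\kappa\ge3240m$, and write $\varepsilon_j=A^{-j}$ for $j\in\mathbb Z$.

LEMMA 6.2. *For each $J\ge1$ there are a triangulation of $M$ and partitions $\mathcal P_j$, $|j|\le J$, of its triangles into connected blocks, such that $\mathcal P_{j+1}$ refines $\mathcal P_j$, and $\mathcal P_j$ has at most $N_x(\varepsilon_j)$ blocks, each of size at most $A\varepsilon_j$.*

PROOF. Take a triangulation whose triangles have size at most $\varepsilon_J$, and let $\mathcal P_{J+1}$ be the partition into single triangles. Suppose that $\mathcal P_{j+1}$ has been constructed, with blocks of size at most $A\varepsilon_{j+1}=\varepsilon_j$.

Cover $M$ by $N_x(\varepsilon_j)$ continua of size at most $\varepsilon_j$. The triangles that meet one such continuum $K$ form a connected set. Indeed, any two triangles through a common point of $K$ are joined in $G$ by triangles through that point. Let $U_K$ be the union of the blocks of $\mathcal P_{j+1}$ that contain one of these triangles. The sets $U_K$ are connected, they cover $G$, and their sizes are at most $\sigma=3\varepsilon_j$. Colour them by Lemma 6.1.

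We form disjoint connected *cells* by treating the colours in turn. If a cluster $W$ of the current colour meets no existing cell, it becomes a new cell. Otherwise, repeatedly take an unassigned block of $\mathcal P_{j+1}$ in $W$ that is adjacent to an assigned block in $W$, and add it to the cell of the latter. Since $W$ is connected, all of it becomes assigned.

Clusters of one colour are disjoint. So each block added to a cell lies in a cluster that met this cell before the current colour was treated. Each later colour therefore increases the size of a cell by at most $2\cdot72m\sigma$. The final cells have size at most $15\cdot72m\sigma\le A\varepsilon_j$. There are no more cells than clusters, hence at most $N_x(\varepsilon_j)$. They form $\mathcal P_j$. □

We use the following approximation theorem (Youngs, 1948). *A monotone map between homeomorphic compact surfaces, whose restriction to the boundary is a monotone map onto the boundary, is a uniform limit of homeomorphisms.* We also use the fact that homeomorphic compact surfaces with polyhedral or Riemannian length metrics are bi-Lipschitz homeomorphic. This follows from smooth triangulation and the two-dimensional Hauptvermutung (Moise, 1977).

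LEMMA 6.3. *Let $n_j$ be the number of blocks of $\mathcal P_j$ in Lemma 6.2, and let $\delta_j>0$ satisfy $\sum_{|j|\le J}\delta_jn_j\le2$. Then there is $y\in[x]$ with $\omega_y(\delta_j)\le C\varepsilon_j$ for $|j|\le J$.*

PROOF. We shall cut $M$ open in two ways. The size of a subset of a cut surface means the size of its image in $M$. A map into such a surface is *controlled* if, for all $|j|\le J$, any two points at distance at most $\delta_j$ are sent to a set of size at most $C\varepsilon_j$. Put $L=5$.

*i) Cutting the surface.* Choose a spanning tree $T$ of $G$ in which every block of every $\mathcal P_j$ spans a subtree. To obtain it, choose spanning trees of the finest blocks and extend them successively.

Glue copies of the triangles along the edges crossed by $T$. This gives a triangulated closed disc $D$ with all its vertices on $\partial D$. Call an interior edge of $D$ a *$j$-chord* if it separates two blocks of $\mathcal P_j$. There are $n_j-1$ such chords. The natural map $D\to M$ sends $\partial D$ onto a connected graph $\Gamma\supset\partial M$, and sends the interior of $D$ bijectively onto $M\setminus\Gamma$. The Euler characteristics satisfy $\chi(\Gamma)=\chi(M)-1$.

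As long as $\Gamma$ has more than one edge and has an edge with an end of degree one, delete that edge. It does not lie in $\partial M$. Its two copies are adjacent on the boundary of the disc, and gluing them gives a disc again. We end with a graph $\Gamma_0$, a closed disc $\Pi$, which is $M$ cut along $\Gamma_0$, and natural maps $D\to\Pi\to M$. The image $\Lambda$ of $\partial D$ in $\Pi$ is the circle $\partial\Pi$ with some trees attached.

The *nodes* of $\Gamma_0$ are its vertices of degree other than two; if there are none, choose one vertex as a node. The nodes divide $\Gamma_0$ into *branches*. Either there is one branch, or all nodes have degree at least three and there are at most $-3\chi(\Gamma_0)$ branches. The points of $\partial\Pi$ over nodes, called *corners*, thus divide $\partial\Pi$ into $\nu\le C$ *sides*. A branch in $\partial M$ is the image of one side, and every other branch is the image of two. Identifying these pairs of sides gives $M$.

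*ii) A map of a square onto $D$.* Label the vertices of $D$ cyclically as $v_0,\dots,v_n$, with $v_0$ over a node. Root $T$ at the triangle that contains the edge $v_0v_n$.

Choose $0=t_0<\dots<t_n=L$ so that $t_{i+1}-t_i>\delta_j$ whenever $i<n$ and $v_i$ is $v_0$ or an end of a $j$-chord. This is possible because $\sum_j2n_j\delta_j<L$. The numbers $t_i$ belonging to ends of $j$-chords divide $[0,L]$ into at most $2n_j-1$ *$j$-intervals*, each longer than $\delta_j$.

Realize $D$ as the convex polygon with vertices $v_i=(t_i,t_i(L-t_i))$. The lower edge of each triangle is then $v_0v_n$ or the edge shared with its parent. For $t\notin\{t_i\}$, the triangles met by the vertical line through $t$, read upwards, form a path of $T$ starting at the root. Let $\lambda_\Delta(t)$ be the length of the intersection of that line with $\Delta$. This extends to a continuous function of $t\in[0,L]$.

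Give the triangles positive weights $w(\Delta)$ of total at most $L$, such that $w(\Delta)>\delta_j$ whenever $\Delta$ is the triangle nearest to the root in a block of $\mathcal P_j$. Let $b(\Delta)$ be the total weight of the strict ancestors of $\Delta$. With $\theta(u)=\min(1,\max(0,u))$, define on $R=[0,L]^2$
$$f(t,r)=\Big(t,\ \sum_\Delta\lambda_\Delta(t)\,\theta\Big(\frac{r-b(\Delta)}{w(\Delta)}\Big)\Big).$$
As $r$ increases, $f(t,r)$ rises through the triangles above $t$. It crosses $\Delta$ while $b(\Delta)\le r\le b(\Delta)+w(\Delta)$, and finally rests on the upper boundary. Thus $f$ maps $R$ continuously onto $D$, and its fibres are vertical segments or points. It restricts to a monotone map of $\partial R$ onto $\partial D$.

Let $I$ be a $j$-interval. The $j$-chords above an interior point of $I$ do not depend on that point. Read upwards, they are the lower edges of triangles $\Delta_1,\dots,\Delta_e$. Let $\Delta_0$ be the root, and put $b_i=b(\Delta_i)$ and $b_{e+1}=L$. Each $\Delta_i$ is the triangle nearest to the root in its block, so $b_{i+1}-b_i>\delta_j$. By continuity, $f$ maps the whole rectangle $I\times[b_i,b_{i+1}]$ into that block.

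A segment of length at most $\delta_j$ meets at most two of the columns $I\times[0,L]$, and at most two rectangles in each. Its image has size at most $4A\varepsilon_j$. Hence $f$ is controlled, and so is the composite $g:R\to D\to\Pi$.

*iii) Retracting the trees.* Each $z\in\Lambda$ is joined to $\partial\Pi$ by a unique arc in the attached trees, which is a single point if $z\in\partial\Pi$. Let $\Lambda_z$ be the set of points whose arc contains $z$. Then
$$\{\tau\in\partial R:g(\tau)\in\Lambda_z\}\ \text{ is connected.}\tag{6.1}$$
This is the usual property of a walk around a tree. To verify it, note that each gluing in i), followed by contraction of the glued edge, collapses an arc of the boundary circle. Make first the gluings that produce $\Lambda_z$, subdividing an edge at $z$ if necessary. Then $z$ has a single preimage on the boundary circle. The set in (6.1) is the preimage of that point under a composition of monotone maps of circles.

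The map $g$ sends the bottom of $R$, and each $I\times\{L\}$ with $I$ a $j$-interval, onto a connected subgraph of $\Lambda$ of size at most $A\varepsilon_j$. These *$j$-subgraphs* cover $\Lambda$, and there are at most $2n_j$ of them. A $j$-subgraph that misses $\partial\Pi$ is a tree with a unique vertex nearest to $\partial\Pi$. Call the edge leading from that vertex towards $\partial\Pi$ a *$j$-edge*.

Give the edges of the attached trees positive lengths of total at most $L$, such that each $j$-edge is longer than $\delta_j$. The *height* $H(z)$ is the length of the arc from $z$ to $\partial\Pi$. Let $z\wedge r$ be the point of that arc at height $\min(H(z),r)$. Define the continuous map
$$g_1(\tau,r)=g(\tau)\wedge(L-r),\qquad(\tau,r)\in\partial R\times[0,L].$$
Then $g_1(\cdot,0)=g|_{\partial R}$. By (6.1), $\xi=g_1(\cdot,L)$ is a monotone map of $\partial R$ onto $\partial\Pi$.

We check that $g_1$ is controlled in each variable. Let $Z\subset\Lambda$ be connected. If $Z$ contains a point of height at most $r$, then $Z\wedge r\subset Z$. Otherwise $Z\wedge r$ is a single point. Control in $\tau$ therefore follows from the control of $g$.

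For fixed $\tau$, an $r$-interval of length at most $\delta_j$ is sent to a descending arc of length at most $\delta_j$. Unless this arc lies in one edge, let $v$ and $v'$ be its lowest and highest vertices. There is no $j$-edge between them. So a $j$-subgraph that contains $v'$ contains the whole arc from $v'$ to $v$. Each of the two remaining ends lies in one edge. The size of the arc is thus at most $3A\varepsilon_j$.

*iv) Matching the sides.* The map $\xi$ need not traverse two identified sides at the same speed. We correct this in a collar.

Since $v_0$ lies over a node, $\xi$ sends $\tau_0=(0,0)$ to a corner. Choose $\tau_1,\dots,\tau_{\nu-1}$ in cyclic order, and $\tau_\nu=\tau_0$, so that $\xi$ maps $[\tau_{i-1},\tau_i]$ onto the $i$-th side. Also divide $\partial R$, starting at $\tau_0$, into $\nu$ *equal* arcs $I_1,\dots,I_\nu$.

For each branch choose one of its sides, say the $i$-th. Let $\zeta|_{I_i}$ be the affine reparametrization of $\xi|_{[\tau_{i-1},\tau_i]}$. If the branch has a second side, say the $i'$-th, pair $I_i$ with $I_{i'}$ by an isometry. Choose the isometry that preserves or reverses cyclic orientation according as the identification of the two sides does. Define $\zeta$ from $I_{i'}$ onto the $i'$-th side so that paired points have the same image in $M$.

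The resulting map $\zeta:\partial R\to\partial\Pi$ is monotone, has the orientation of $\xi$, and agrees with $\xi$ at $\tau_0$. It is controlled, because the affine maps stretch by a factor at most $\nu$.

Cut the two circles at $\tau_0$ and $\xi(\tau_0)$, and regard $\xi$ and $\zeta$ as nondecreasing maps of $[0,4L]$ onto $[0,1]$. For fixed $r\in[0,1]$, the closed intervals
$$(1-r)\,\xi^{-1}(u)+r\,\zeta^{-1}(u),\qquad u\in[0,1],$$
are disjoint, increase with $u$, and cover $[0,4L]$. Let $g_2(\tau,r)$ be the value of $u$ whose interval contains $\tau$. The graph of $g_2$ is closed, so $g_2$ is continuous. It defines a map $\partial R\times[0,1]\to\partial\Pi$ that equals $\xi$ at $r=0$ and $\zeta$ at $r=1$. Each fibre is a possibly degenerate trapezoid with bases $\xi^{-1}(u)$ and $\zeta^{-1}(u)$, or a union of two of them joined along the cut.

Suppose $0<\tau'-\tau\le\delta_j$ and $u=g_2(\tau,r)<u'=g_2(\tau',r)$. The gap between the intervals of $u$ and $u'$ is a convex combination of the corresponding gaps for $\xi$ and $\zeta$. So one of $\xi,\zeta$ traverses $[u,u']$ in time at most $\delta_j$, and this arc has size at most $C\varepsilon_j$. Further, $g_2(\tau,r)=g_2(\tau'',r')$ for some $\tau''$ with $|\tau''-\tau|\le4L|r-r'|$. Hence $g_2$ is controlled.

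*v) Assembling the maps.* Attach $\partial R\times[0,L]$ to $R$ along $\partial R\times\{0\}$, and attach $\partial R\times[0,1]$ on top of it. This gives an open-topped box $\Omega$, which is a closed disc. The maps $g,g_1,g_2$ combine into a continuous surjection $\Psi:\Omega\to\Pi$ that equals $\zeta$ on $\partial\Omega$.

Identify the paired arcs of $\partial\Omega$ by their isometries. We get a polyhedral surface $M'$ with the same gluing pattern as $M$, hence homeomorphic to $M$. The map $\Psi$ induces a continuous surjection $\pi:M'\to M$.

Since $\nu\le C$, only finitely many surfaces $M'$ can occur. For each of them fix a bi-Lipschitz homeomorphism $\iota:M\to M'$. Fix also a triangulation by flat triangles, each lying in one of the nine rectangles that make up $\Omega$ and each bi-Lipschitz embedded in $M'$.

A ball of radius $\delta_j$ in $M'$ meets each of these triangles in a set of Euclidean diameter at most $C\delta_j$. By ii)–iv) and subdivision of segments, the image of that set has size at most $C\varepsilon_j$. The ball is connected and the number of triangles is bounded. Therefore $y=x\circ\pi\circ\iota$ satisfies $\omega_y(\delta_j)\le C\varepsilon_j$ for $|j|\le J$.

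*vi) The map $y$ belongs to $[x]$.* We first show that $\Psi$ is monotone. If $z\notin\Lambda$, then $\Psi^{-1}(z)$ is a fibre of $f$. If $z\in\Lambda$, then $\Psi^{-1}(z)$ contains the set
$$\Sigma=\{\tau:g(\tau)\in\Lambda_z\}\times\{L-H(z)\},$$
which is connected by (6.1). Every other point of the fibre is joined to $\Sigma$ within the fibre:

- A point $(\tau,r)$ of $g_1^{-1}(z)\setminus\Sigma$ has $g(\tau)=z$ and $r<L-H(z)$. A vertical segment joins it to $\Sigma$.
- A point of $g^{-1}(z)$ lies in a fibre of $f$ over $\partial D$. That fibre is connected and meets $\partial R$, where the previous case applies.
- If $z\in\partial\Pi$, then $g_2^{-1}(z)$ is connected and contains $\Sigma=\xi^{-1}(z)$.

A point of $M$ with several preimages in $\Pi$ lies on $\Gamma_0$. If it is interior to a branch, the two corresponding fibres of $\Psi$ contain paired points of $\partial\Omega$. If it is a node, each corresponding fibre contains the division point of $\partial\Omega$ associated with its corner, and these points are all identified in $M'$. So $\pi$ is monotone.

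The boundary $\partial M'$ consists of the unpaired arcs, and $\zeta$ maps each of them monotonically onto its side. So $\pi$ also restricts to a monotone map of $\partial M'$ onto $\partial M$. By Youngs' theorem, $\pi\circ\iota$ is a uniform limit of homeomorphisms of $M$. Hence $y\in[x]$. □

PROOF OF THEOREM 3.2.1. Let $s=[x]$, and put
$$\delta_j'=\sum_{\kappa j\le k<\kappa(j+1)}\delta_k+\frac{2^{-|j|}}{3N_s(\varepsilon_j)}.$$
Since $N_s(\varepsilon_j)\le N_s(2^{-k})$ for $k\ge\kappa j$, we have $\sum_j\delta'_jN_s(\varepsilon_j)\le2$. For each $J$, Lemmas 6.2 and 6.3 give $y_J\in s$ with $\omega_{y_J}(\delta'_j)\le C\varepsilon_j$ for $|j|\le J$.

Each $\delta_j'$ is positive, and for each $j$ this bound holds for all but finitely many of the continuous maps $y_J$. So the sequence is equicontinuous. Its values lie in the compact set $x(M)$. By the Arzelà–Ascoli theorem a subsequence converges uniformly to some $y$, and $y\in s$ because $s$ is closed. For $\kappa j\le k<\kappa(j+1)$,
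$$\omega_y(\delta_k)\le\omega_y(\delta_j')\le C\varepsilon_j\le CA\,2^{-k}.\qquad\square$$

PROOF OF COROLLARY 3.2.1.

a) We may assume that $s$ is nonconstant. Let $k_0$ be the least $k$ with $2^{-k}<\operatorname{diam}s$, and write $V=V_p(s)$. Apply Theorem 3.2.1 with $\delta_k=2^{-kp}/V$ for $k\ge k_0$, and $\delta_k=0$ otherwise.

Let $\delta=\rho(a,b)>0$. If $\delta\le\delta_{k_0}$, take the largest $k$ with $\delta\le\delta_k$. Then $d(y(a),y(b))\le C_M2^{-k}\le2C_M(V\delta)^{1/p}$. If $\delta>\delta_{k_0}$, then $d(y(a),y(b))\le\operatorname{diam}s\le2\cdot2^{-k_0}\le2(V\delta)^{1/p}$.

b) Note that $N_s(\varepsilon)\ge\operatorname{diam}s/\varepsilon$, so $\dim s\ge1$. If $p>\dim s$, then $V_p(s)<\infty$, and a) gives $\alpha(s)\ge1/p$. If $s$ has a $\gamma$-Hölder representation, Lemma 3.1.1 d) gives $\dim s\le2/\gamma$. □

PROOF OF THEOREM 3.3.1. If a) holds, then $\sum_k\delta_kN_s(2^{-k})\le n$ for some integer $n$. Apply Theorem 3.2.1 to the numbers $\delta_k/n$, and use subadditivity of the modulus. This gives b).

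For the converse, take a bi-Lipschitz coordinate disc in the interior of $M$, with polar radius $r\in[0,1]$. Put $m_k=\lceil2^{kq}\rceil$ and $r_k=2^{-kq}$ for $k\ge1$. Divide $\{r_{k+1}\le r\le r_k\}$ into $2m_k$ annuli of equal width. On them let $u$ be linear in $r$, going alternately from 0 to $2^{-k}$ and back. Put $u=0$ elsewhere. Then $u$ is continuous.

Let $2^{-K}\le\varepsilon<2^{-K+1}$. The sets $\{r\le r_K\}$ and $M\setminus\{r<r_1\}$ have size at most $\varepsilon$. For $k<K$, cut each annulus of the $k$-th group into $\lceil2^{-k}/\varepsilon\rceil$ annuli of equal width. Since $q>1$,
$$N_u(\varepsilon)\le2+\frac4\varepsilon\sum_{k<K}m_k2^{-k}=O(\varepsilon^{-q}).$$

For the graph of $u$, the patches must also have $\rho$-diameter $O(\varepsilon)$. The annuli just obtained have width at most $\varepsilon$, so it suffices to cut each of them into $O(1+r_k/\varepsilon)$ sectors. The central disc needs $O(1)$ patches and the outer region needs $O(\varepsilon^{-2})$. Since $\sum_km_k2^{-k}r_k<\infty$, the total is $O(\varepsilon^{-q}+\varepsilon^{-2})$, which is $O(\varepsilon^{-q})$ for $q\ge2$. The real coordinate of a representation of the graph is a representation of $u$.

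Thus each version of b) yields $y\in[u]$ and $B$ with $\omega_y(\delta_k)\le B2^{-k}$ for all $k\ge1$. Fix $l\ge1$ with $2^l>2B$. Given $K$, choose a homeomorphism $h$ with $d(y,u\circ h)\le2^{-K-2}$. Join the $h$-preimages of the centre and of a point with $r=1$ by a shortest path.

The $h$-image of this path crosses all the annuli. So the path contains non-overlapping arcs, at least $m_k$ for each $k\le K$, between whose ends $u\circ h$ changes by $2^{-k}$. Between the ends of such an arc, $y$ changes by at least $2^{-k-1}>B2^{-k-l}$. The arc is therefore longer than $\delta_{k+l}$. Hence $\sum_{k\le K}m_k\delta_{k+l}\le\operatorname{diam}M$ for every $K$, which gives a). □

PROOF OF THEOREM 3.3.2. For $k\ge1$, fix a cubical grid on $[0,1]^3$ whose cubes have diameter at most $\delta_{2k}$. Let $b_k$ exceed the number of its edges.

In disjoint balls inside the cube, choose connected polyhedral graphs $\Gamma_k$ with first Betti numbers $b_k$, and regular neighbourhoods $W_k$. Each $W_k$ is the mapping cylinder of a map from the connected surface $\partial W_k$ onto $\Gamma_k$. Let $x$ be linear in the cylinder coordinate, equal to $0$ on $\partial W_k$ and to $2^{-k}$ on $\Gamma_k$. Put $x=0$ elsewhere.

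The set $\{x\le\varepsilon\}$ is connected, and so is the preimage in $W_k$ of any closed subinterval of $[0,2^{-k}]$. Hence
$$N_x(\varepsilon)\le1+\sum_{k:\,2^{-k}>\varepsilon}\lceil2^{-k}/\varepsilon\rceil\le1+2/\varepsilon.$$

Suppose that $y\in[x]$ and $\omega_y(\delta_k)=O(2^{-k})$. For large $k$ we have $\omega_y(\delta_{2k})\le2^{-k}/4$. Choose $h$ with $d(y,x\circ h)\le2^{-k}/8$. Let $U$ be the union of the cubes of the $k$-th grid that meet $h^{-1}(\Gamma_k)$. Then $U$ is connected and $x\circ h\ge2^{-k}/2$ on $U$, so $\Gamma_k\subset h(U)\subset W_k$.

The inclusion of $\Gamma_k$ in $W_k$ is an isomorphism on first homology. So the first Betti number of $U$ is at least $b_k$. This is impossible, because $U$ has fewer than $b_k$ edges. □

PROOF OF THEOREM 3.4.1. Suppose i) and ii) hold. Apply Theorem 3.2.1 with $\delta_k=2^{-k}/\sup_{\mathcal A}N_s(2^{-k})$ for $k\ge1$, and $\delta_k=0$ otherwise. The resulting representations are equicontinuous and take values in a fixed compact set. They form a relatively compact subset of $C(M,E)$, and its image in $\mathcal S(E)$ is $\mathcal A$.

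Conversely, suppose $\mathcal A$ is relatively compact. It has a finite $\varepsilon$-net for each $\varepsilon$, and Lemma 3.1.1 c) gives ii). The Hausdorff distance between the images of two surfaces is at most their Fréchet distance. So the union of the images over the compact set $\overline{\mathcal A}$ is compact, which gives i). □

PROOF OF THEOREM 4.1. Put $\delta_k(s)=1/\big(4(1+k^2)N_s(2^{-k})\big)$. These are Borel functions by Lemma 3.1.1 b), and $\sum_k\delta_k(s)N_s(2^{-k})<1$. The set
$$\{(s,y):[y]=s,\ \omega_y(\delta_k(s))\le C_M2^{-k}\text{ for all }k\}$$
is Borel in the Polish space $\mathcal S(E)\times C(M,E)$. Its sections over $s$ are nonempty by Theorem 3.2.1, and compact by the Arzelà–Ascoli theorem.

A Borel set with $\sigma$-compact sections has a Borel uniformization (Arsenin–Kunugui; see Kechris, 1995, Theorem 18.18). This gives $\varphi$. On a relatively compact set, Theorem 3.4.1 bounds each $\delta_k(s)$ from below and confines the images to a compact set. The last assertion follows from the Arzelà–Ascoli theorem. □

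PROOF OF COROLLARY 4.1.

a) Let $\Xi=4\sum_{k\ge0}(1+k^2)2^{-kp}N_S(2^{-k})$. Then $\mathbb E\,\Xi\le c(p,q)B$, and $\delta_k(S)\ge2^{-kp}/\Xi$ for $k\ge0$. For $0<\delta\le1/\Xi$, take the largest $k$ with $\delta\le2^{-kp}/\Xi$ and apply Theorem 4.1.

b) Necessity follows from Theorem 3.4.1. For sufficiency, let $\eta>0$. Choose a bound for the maximum norm that fails with probability at most $\eta$, uniformly in $i$. For each $k\ge1$ choose a bound for $N_{S_i}(2^{-k})$ that fails with probability at most $\eta2^{-k}$. The surfaces satisfying all these bounds form a relatively compact set, which contains $S_i$ with probability at least $1-2\eta$. Its image under $\varphi$ is also relatively compact. □

PROOF OF THEOREM 5.1. By Lemma 3.1.1 b) and continuity of the diameter, $V_p$ is lower semicontinuous. So $\mathcal Z$ is closed. On $\mathcal Z$ we have $N_z(2^{-k})\le\max(1,\beta2^{kp})$. By Theorem 3.4.1, closed bounded subsets of $\mathcal Z$ are compact.

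By Minkowski's inequality, $F$ is 1-Lipschitz and $F(z)\ge d_F(z,z_0)-F(z_0)$ for any $z_0$. The same holds for $F_l$. Since $\mathcal Z$ contains the constant surfaces, $Q$ and $Q_l$ are nonempty and compact.

Minkowski's inequality also gives $\sup_z|F_l(z)-F(z)|\le W_r(P_l,P)$, where $W_r$ is the Wasserstein distance of order $r$. Almost surely, $P_l\to P$ weakly and the $r$-th moments converge. Hence $W_r(P_l,P)\to0$ almost surely (Villani, 2009, Theorem 6.9).

On this event, any choice of $z_l\in Q_l$ satisfies $F(z_l)\to\min_{\mathcal Z}F$. The sequence $(z_l)$ is then bounded, hence relatively compact, and all its cluster points lie in $Q$. □
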